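\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amsmath,amssymb}

\smartqed

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\X}{{\mathbb X}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Sol}{{\mathbb S}}

\newcommand{\fix}{{\rm fix\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\gph}{{\rm gph\,}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Feasible sets which force the solvability of quasiequilibrium problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Feasible sets which force solvability}
\institute{}

\maketitle

\begin{abstract}
In this note we find the weakest topological property of the fixed point set of a lower semicontinuous constraint map which guarantees that a quasiequilibrium problem on a compact convex set is solvable.
This set is usually assumed to be compact, and in a counterexample of Castellani and Giuli it is a half-open interval.
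We prove that a separable metrizable space forces the existence of solutions, or equivalently of $\varepsilon$-solutions, if and only if none of its closed subsets behaves like a half-open interval in integral \v Cech homology.
For locally path connected spaces the only obstruction is a closed copy of the interval itself.
In particular, in Cubiotti's theorem it is enough that the connected components of the fixed point set be closed.
\end{abstract}
\keywords{Quasiequilibrium problems \and Lower semicontinuous set-valued maps \and Fixed point sets \and Approximate solutions \and Continuation}

\section{Introduction}\label{sect:introduction}

Ky Fan's inequality \cite{Fa72} provides a point $x$ of a compact convex set $C$ such that $f(x,y)\le0$ for every $y\in C$.
In a quasiequilibrium problem $y$ is confined to a set $K(x)$ which moves with $x$, and the solution has to be feasible, that is, it has to belong to the set $\fix K$ of the fixed points of $K$.
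Quasivariational inequalities and generalized Nash games can be written in this form.

Cubiotti \cite{Cu95,Cu97} discovered that in $\R^n$ the map $K$ need only be lower semicontinuous, provided that $\fix K$ is closed.
His theorem has been extended in several directions \cite{CaGi15,CaGi20,CaGiPa18}, and the closedness of $\fix K$ has remained the standard assumption.
Georgiev and Pardalos \cite{GePa11} claimed that feasible $\varepsilon$-solutions exist without it.
Castellani and Giuli \cite{CaGi16} refuted the claim by an example in which $\fix K$ is a half-open interval.
They proved instead a result in which the point found lies in the closure of the fixed point set of an enlargement of $K$.

One may wonder what exactly is wrong with a half-open interval.
Since $C$ is compact, to say that $\fix K$ is closed is to say that it is compact, and this is a property of the topological space $\fix K$ alone.
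So we ask: \emph{which topological spaces force the existence of a solution whenever they occur as $\fix K$?}
We have not found this question in the literature.

The present note answers it completely (Theorem \ref{th:main}).
Among locally path connected spaces, those which force a solution are exactly those without a closed copy of $[0,1)$.
In general the interval must be replaced by a homological counterpart, which neither paths nor connected sets can detect.
When such a set is present, there is a problem with a linear bifunction for which even $\varepsilon$-solutions fail to exist.
The positive half of the answer (Theorem \ref{th:existence}) contains both Cubiotti's theorem and the existence result of \cite{CaGi16}.

Several ideas are borrowed from topology.
The existence proof uses the continuation method of Leray and Schauder \cite{LeSc34} and Browder \cite{Br60}, in a homological form which in finite dimension is close to Dold's fixed point transfer \cite{Do76}.
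Closed rays were used as an obstruction to fixed points by Klee \cite{Kl55}.
Definition \ref{de:joined} is a homological relative of the generalized paths of \cite{KrMi79}, and the behaviour of solenoids exploited in Example \ref{ex:solenoid} is classical \cite{St40}.
Fixed point sets of homotopies of polyhedra were studied, in terms of connecting continua, by Schirmer \cite{Sc83}.
We do not use her results, and Example \ref{ex:solenoid} shows that a connecting continuum would not suffice in our realization lemma.

\section{The results}\label{sect:results}

We begin with notation and with the tools to be used.
The graph of a set-valued map $K$ is $\gph K$, and $\cl$ denotes closure.
A continuous map is proper if the preimages of compact sets are compact.
The one-point compactification of a locally compact space $\Gamma$ is $\Gamma^+=\Gamma\cup\{\infty\}$, and $H_1$ is singular homology with integer coefficients.

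By Dugundji's theorem \cite{Du51}, a continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension with values in the same convex set.
By Michael's theorem \cite[Theorem 3.1$'''$]{Mi56}, a lower semicontinuous map from a metric space to a separable Banach space has a continuous selection if each of its values is nonempty, convex, and either closed or finite dimensional.

Let $C$ be a nonempty compact convex subset of a Banach space $\E$, let $K:C\rightrightarrows C$ and let $f:C\times C\to\R$.
The quasiequilibrium problem is
\begin{equation}\label{eq:qep}
\mbox{find } x\in\fix K \mbox{ such that } f(x,y)\le0 \mbox{ for all } y\in K(x).
\end{equation}
An $\varepsilon$-solution is a point $x\in\fix K$ such that $f(x,y)\le\varepsilon$ for all $y\in K(x)$.
We call (\ref{eq:qep}) \emph{admissible} if $K$ has nonempty convex values, $f(x,\cdot)$ is quasiconcave on $K(x)$ for every $x\in C$, $f(x,x)\le0$ for every $x\in\fix K$, and one of the following conditions holds:
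\begin{description}
\item[{\rm (H1)}] through every point of $\gph K$ there passes a continuous selection of $K$, and the set $\{(x,y)\in C\times C:f(x,y)\le0\}$ is closed;
\item[{\rm (H2)}] for every $y\in C$ the lower section $\{x\in C:y\in K(x)\}$ is open in $C$ and $f(\cdot,y)$ is lower semicontinuous.
\end{description}
The requirement on $K$ in (H1) is met whenever $K$ is lower semicontinuous and each of its values is closed or finite dimensional.
Indeed, given $(x,y)\in\gph K$, we may replace $K(x)$ by $\{y\}$ without losing lower semicontinuity and apply Michael's theorem in the closed span of $C$.
Condition (H2) covers the enlarged problems considered in \cite{CaGi16}.
In this language Cubiotti's theorem reads as follows.

\begin{theorem}\label{th:cubiotti}
Let $\E=\R^n$ and let (\ref{eq:qep}) be admissible, with {\rm (H1)} and with $f(x,x)\le0$ on $C$.
If $\fix K$ is compact, then (\ref{eq:qep}) has a solution.
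\end{theorem}

The next example is a simplified form of the counterexample in \cite{CaGi16}.

\begin{example}\label{ex:basic}
Take $C=[-1,2]$, $f(t,t')=t'-t$ and the lower semicontinuous constraint map
\begin{displaymath}
J(t)=\left\{\begin{array}{ll}
[0,2] & \mbox{if } t<1\\
\{0\} & \mbox{if } t\ge1.
\end{array}\right.
\end{displaymath}
Then $\fix J=[0,1)$, and every feasible $t$ satisfies $2\in J(t)$ and $f(t,2)>1$.
So this admissible problem has no $1$-solution.
\end{example}

We now isolate the feature of $[0,1)$ which is responsible for this failure.

\begin{definition}\label{de:joined}
Let $S$ be a compact subset of a convex set $A$ in a normed space.
Two distinct points $p,q\in S$ are \emph{joined in $S$} if to every open neighbourhood $N$ of $S$ in $A$ one can assign a class $c_N\in H_1(N,\{p,q\})$ with $\partial c_N=q-p$, in such a way that every inclusion $N'\subseteq N$ carries $c_{N'}$ to $c_N$.
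\end{definition}

In other words, $q-p$ is the boundary of an integral \v Cech class of $(S,\{p,q\})$.
The endpoints of a path in $S$ are joined.
Joined points cannot be separated by a closed and open subset of $S$.

Let $g$ be a continuous map from $S$ to a compact subset $S'$ of a convex set $A'$, with $g(p)\ne g(q)$.
If $p$ and $q$ are joined in $S$, then $g(p)$ and $g(q)$ are joined in $S'$: extend $g$ to $\bar g:A\to A'$ and take the classes $\bar g_*c_{\bar g^{-1}(N')}$.
In particular the notion depends only on the topology of $S$, and it makes sense for every compact metrizable space.

\begin{definition}\label{de:ray}
Let $\Gamma$ be a locally compact separable metrizable space and let $P\subseteq\Gamma$ be nonempty and compact.
Let $\Gamma^+/P$ be the compact metrizable space obtained from $\Gamma^+$ by collapsing $P$ to a point $p$.
We say that $\Gamma$ is a \emph{homological ray with base $P$} if $p$ and $\infty$ are joined in $\Gamma^+/P$.
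\end{definition}

Clearly $[0,1)$ is a homological ray with base $\{0\}$.

\begin{lemma}\label{le:rays}
All spaces being separable and metrizable, the following hold.
\begin{description}
\item[{\rm (a)}] If $\pi$ is a proper map from a homological ray with base $P$ onto a locally compact space, then the latter is a homological ray with base $\pi(P)$.
\item[{\rm (b)}] A homological ray has a noncompact connected component which meets its base.
\item[{\rm (c)}] If a locally path connected space $\X$ has a closed, connected, locally compact and noncompact subset $L$, then it has a closed subset homeomorphic to $[0,1)$.
\end{description}
\end{lemma}
{\it Proof }
(a) The map $\pi$ extends continuously to the one-point compactifications and passes to the quotients.

(b) In a locally compact Hausdorff space every compact component has a compact open neighbourhood.
If all the components meeting the base $P$ were compact, then $P$ would lie in a compact open set, and this set would separate $p$ from $\infty$.

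(c) Regard $\X$ as a subset of the Hilbert cube $H$.
Since $L$ is open in its closure in $H$, the set $Q=\cl L\setminus L$ is compact.
It is also nonempty and disjoint from $\X$.
Put $\delta=\dist(\cdot,Q)$.
For every $x\in L$ choose a path connected open neighbourhood $U_x$ of $x$ in $\X$, contained in the ball with centre $x$ and radius $\delta(x)/2$.
Cover each of the compact sets $\{x\in L:2^{-i-1}\le\delta(x)\le2^{-i}\}$, $i\in\Z$, by finitely many sets $U_x$ centred in it.

The intersection graph of the chosen sets is connected because $L$ is connected, and it is infinite because $\inf_L\delta=0$.
It is locally finite because $U_x\cap U_{x'}\ne\emptyset$ implies $\delta(x)/3\le\delta(x')\le3\delta(x)$.
By K\"onig's lemma it contains an infinite simple path.
Concatenating paths in the corresponding sets we get a continuous $\gamma:[0,1)\to\X$ with $\delta(\gamma(t))\to0$ as $t\to1$.

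The map $\gamma$ is proper as a map into $H\setminus Q$.
Hence its image $R$ is locally compact and closed in $\X$, and $R^+$ is a continuous image of $[0,1]$.
Therefore $R^+$ contains an arc ending at $\infty$, and removing $\infty$ from this arc gives the required subset.
\qed

Homological rays arise from one-parameter fixed point problems.

\begin{lemma}\label{le:continuation}
Let $h:C\times[0,1)\to C$ be continuous.
Then the set $Z=\{(x,t):x=h(x,t)\}$ is a homological ray with base $Z_0=Z\cap(C\times\{0\})$.
\end{lemma}
{\it Proof }
The set $Z$ is closed in $C\times[0,1)$, and $Z_0\ne\emptyset$ by Schauder's theorem.
Let $\rho$ be a retraction of $\E$ onto $C$ and put $a(t)=t(1-t)$.
Define $g:\E\times[0,1]\to\E$ by $g(x,0)=g(x,1)=0$ and
\begin{displaymath}
g(x,t)=a(t)\,h\bigl(\rho(x/a(t)),t\bigr),\qquad 0<t<1.
\end{displaymath}
This map is continuous, its range is relatively compact, and it tends to $0$ uniformly as $t$ tends to $0$ or $1$.
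The set $S=\{(x,t):x=g(x,t)\}$ consists of $p=(0,0)$, $q=(0,1)$ and the points $(a(t)x,t)$ with $(x,t)\in Z\setminus Z_0$.
Hence $S$ is homeomorphic to $Z^+/Z_0$, and we must show that $p$ and $q$ are joined in $S$.

Composing $g$ with Schauder projections we obtain finite dimensional subspaces $E_1\subseteq E_2\subseteq\cdots$ and continuous maps with values in $E_k$ which converge uniformly to $g$.
By cutting off and smoothing we get smooth maps $g_k:E_{k+1}\times[0,1]\to E_k$ which vanish for $t$ near $0$ and $1$ and satisfy $\sup\|g_k-g\|\to0$.

We may assume that $0$ is a regular value of $\Phi_k(x,t)=x-g_k(x,t)$ as a map from $E_k\times[0,1]$ to $E_k$.
Indeed, take a smooth $\beta\ge0$ which vanishes near $0$ and $1$ and is positive on a closed interval outside which $g_k(\cdot,t)=0$.
By parametric transversality it suffices to add $\beta(t)v$ to $g_k$, for a suitable small $v\in E_k$.

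The zero set $M_k$ of $\Phi_k$ is then a compact one-dimensional manifold with boundary $\{p,q\}$.
Declare a tangent vector $e$ positive if the endomorphism $(D\Phi_k,\ell)$ of $E_k\times\R$ has positive determinant for the linear functionals $\ell$ with $\ell(e)>0$.
With this orientation $\partial M_k=q-p$.

Now regard $\Phi_k$ as a map from $E_{k+1}\times[0,1]$ to $E_{k+1}$.
Since $g_k$ takes values in $E_k$, the zero set is still $M_k$, and the derivative is block triangular with an additional identity block.
So $0$ is still a regular value and the orientation is unchanged.
Choose $\beta$ as above for both $g_k$ and $g_{k+1}$.
For a suitable $v\in E_{k+1}$ with $\|\beta(t)v\|\le1/k$, the origin is a regular value of
\begin{displaymath}
(x,t,r)\mapsto(1-r)\Phi_k(x,t)+r\Phi_{k+1}(x,t)-r(1-r)\beta(t)v
\end{displaymath}
on $E_{k+1}\times[0,1]^2$.
The zero set of this map is a compact oriented surface with corners.
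Its boundary consists of $M_{k+1}$, of $M_k$ with the opposite orientation, and of the segments $\{p,q\}\times[0,1]$.
On this surface $\|x-g(x,t)\|\le\eta_k$, where $\eta_k\to0$.

Let $N$ be an open neighbourhood of $S$ in $\E\times[0,1]$.
Since the range of $g$ is relatively compact, there is $\eta>0$ such that $\|x-g(x,t)\|<\eta$ implies $(x,t)\in N$.
Therefore the class of $M_k$ in $H_1(N,\{p,q\})$ is defined and independent of $k$ for all large $k$.
These classes are the required $c_N$.
\qed

We can now prove an existence result in which $\fix K$ is arbitrary.

\begin{theorem}\label{th:existence}
Let (\ref{eq:qep}) be admissible.
Then $K$ has continuous selections, and for each such selection $s_0$ the following hold.
\begin{description}
\item[{\rm (a)}] There are a connected set $L\subseteq\fix K$ which meets $\fix s_0$ and a point $\bar x\in\cl L$ such that
\begin{displaymath}
f(\bar x,y)\le0,\qquad\forall y\in K(\bar x).
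\end{displaymath}
In particular (\ref{eq:qep}) has a solution if the connected components of $\fix K$ which meet $\fix s_0$ are compact.
\item[{\rm (b)}] If (\ref{eq:qep}) has no solution, then some relatively closed subset of $\fix K$ is a homological ray with base $\fix s_0$.
\end{description}
\end{theorem}
{\it Proof }
The sets $G(x)=\{y\in K(x):f(x,y)>0\}$ are convex, and $x\notin G(x)$ for every $x\in C$.
Put $O=\{x\in C:G(x)\ne\emptyset\}$ and take $x\in O$ and $y\in G(x)$.
Under (H1) a continuous selection of $K$ through $(x,y)$ is a selection of $G$ near $x$.
Under (H2) the same is true of the constant map $y$.
Hence $O$ is open in $C$, and a partition of unity gives a continuous selection $s_1:O\to C$ of $G$.
In the same way $K$ has a continuous selection on $C$.

Since $s_1$ has no fixed point, Schauder's theorem shows that $O\ne C$.
Put $\mu(x)=\dist(x,C\setminus O)$ and, for $0\le t<1$,
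\begin{displaymath}
h(x,t)=\left\{\begin{array}{ll}
s_0(x)+\min\Bigl\{1,\dfrac{t\mu(x)}{1-t}\Bigr\}\bigl(s_1(x)-s_0(x)\bigr) & \mbox{ if } x\in O\\[2mm]
s_0(x) & \mbox{ if } x\notin O.
\end{array}\right.
\end{displaymath}
The map $h$ is continuous because $s_1-s_0$ is bounded, and $h(x,t)\in K(x)$ by convexity.
By Lemma \ref{le:continuation} the set $Z=\{(x,t):x=h(x,t)\}$ is a homological ray with base $\fix s_0\times\{0\}$.
Using again that $s_1$ has no fixed point, we have
\begin{equation}\label{eq:escape}
x\in\fix K\quad\mbox{and}\quad t\mu(x)<1-t,\qquad\forall(x,t)\in Z.
\end{equation}

(a) By Lemma \ref{le:rays}(b) some component of $Z$ meets the base and contains points $(x_n,t_n)$ with $t_n\to1$.
Let $L$ be its projection on $C$.
From (\ref{eq:escape}) we get $L\subseteq\fix K$ and $\mu(x_n)\to0$.
So every cluster point $\bar x$ of $(x_n)$ satisfies $G(\bar x)=\emptyset$.

(b) If there is no solution, then $\fix K\subseteq O$.
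On a compact subset of $O$ the function $\mu$ has a positive minimum, so by (\ref{eq:escape}) the projection $Z\to O$ is proper.
Its image $\Gamma$ is therefore closed in the locally compact space $O$.
Hence $\Gamma$ is locally compact and closed in $\fix K$, and Lemma \ref{le:rays}(a) applies.
\qed

\begin{remark}\label{re:component}
Assertion (a) contains Theorem \ref{th:cubiotti}.
It also gives a solution whenever $\fix K$ is totally disconnected, for instance countable.
If some point $x_0$ belongs to all the values of $K$, we may take $s_0\equiv x_0$, and then only the component of $x_0$ in $\fix K$ has to be compact.

The existence theorem of \cite{CaGi16} concerns $K_\varepsilon(x)=(K(x)+\varepsilon B)\cap C$, where $B$ is the open unit ball, and provides $x_\varepsilon\in\cl\fix K_\varepsilon$ with $f(x_\varepsilon,\cdot)\le0$ on $K_\varepsilon(x_\varepsilon)$.
Under its assumptions the problem with constraint map $K_\varepsilon$ is admissible and satisfies (H2).
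So Assertion (a) recovers that theorem, and it places $x_\varepsilon$ in the closure of a single component of $\fix K_\varepsilon$.
\end{remark}

To show that Assertion (b) cannot be improved we need a converse of Lemma \ref{le:continuation}.
We use two standard facts about surfaces.
First, finitely many loops in a space $N$ whose classes add up to zero in $H_1(N)$ are the boundary values of a continuous map from a compact oriented surface into $N$ (see \cite[Sections 2.1 and 2.A]{Ha02}).
Second, an orientation preserving homeomorphism between the boundaries of two compact connected oriented surfaces of the same genus extends to a homeomorphism of the surfaces.
Let $T$ denote the pyramid $\{(r,w)\in[0,1]\times\R^2:\|w\|_\infty\le r\}$.

\begin{lemma}\label{le:realization}
Let $D$ be a compact convex subset of a Banach space with $0\in D$.
Let $S\subseteq D\times[-1,1]$ be a compact set in which $p=(0,-1)$ and $q=(0,1)$ are joined.
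Then there is a continuous map $h:D\times T\times[-1,1]\to D\times T$ such that
\begin{displaymath}
h(x,r,w,t)=(x,r,w)\quad\Longleftrightarrow\quad(r,w)=0\ \mbox{ and }\ (x,t)\in S.
\end{displaymath}
\end{lemma}
{\it Proof }
Consider the box $R=[-1,1]^2\times(0,1]$, with points $(\zeta,r)=(\zeta_1,\zeta_2,r)$.
We first construct continuous maps $u:R\to\R$ and $\varphi=(\varphi_1,\varphi_2):R\to D\times[-1,1]$ such that, with $W=u^{-1}(0)$,
\begin{description}
\item[{\rm (i)}] $u<0$ where $\zeta_2=-1$, and $u>0$ where $\zeta_2=1$;
\item[{\rm (ii)}] $\varphi=p$ on $W\cap\{\zeta_1=-1\}$, and $\varphi=q$ on $W\cap\{\zeta_1=1\}$;
\item[{\rm (iii)}] $\dist(\varphi(\zeta,r),S)<r$ for every $(\zeta,r)\in W$.
\end{description}
For $k\ge1$ let $N_k$ be the set of the points of $D\times[-1,1]$ at distance less than $1/(k+1)$ from $S$.
Represent the class $c_{N_k}$ by a path $\gamma_k$ from $p$ to $q$ together with a finite family $\Lambda_k$ of loops, all in $N_k$.
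The classes are compatible, and $H_1(N_k)$ injects into $H_1(N_k,\{p,q\})$.
Hence the loop $\gamma_k\gamma_{k+1}^{-1}$, the loops of $\Lambda_k$ and the reversed loops of $\Lambda_{k+1}$ add up to zero in $H_1(N_k)$.
So they bound a continuous map into $N_k$ from a compact oriented surface $W_k$, which we may take without closed components.
Here we parametrize the first loop so that it pauses at $q$ and at $p$.

We place these surfaces in $R$.
In the square $\{r=1/k\}$ consider the region formed by the lower half $\zeta_2\le0$ and by disjoint closed discs in the interior of the upper half, one for each loop of $\Lambda_k$.
Orient the frontier of this region in the square as its boundary, the plane being oriented so that the segment $\zeta_2=0$ runs from $\zeta_1=-1$ to $\zeta_1=1$.
Define $\varphi$ on this segment by $\gamma_k$ and on the circles by the loops of $\Lambda_k$.
On the lines $\zeta=(-1,0)$ and $\zeta=(1,0)$ put $\varphi=p$ and $\varphi=q$, respectively.

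In the slab $1/(k+1)\le r\le1/k$ build a solid $V_k$ with one piece for each component of $W_k$.
For the component bounded by $\gamma_k\gamma_{k+1}^{-1}$ take the lower half of the slab.
For each other component take a small ball in the interior of the upper half.
Attach to every piece as many small handles as the genus of its component.
Then connect each disc of the two end squares, by a thin solid tube, to the piece whose component is bounded by the corresponding loop.
The balls, handles and tubes are disjoint except at their attachments, and they stay away from the faces $\zeta_1=\pm1$ and $\zeta_2=1$.

The frontier of $V_k$ in the slab is a surface whose components have the same genera and the same boundary circles as those of $W_k$.
As the frontier of a solid, it can be oriented so as to induce the chosen orientation in the square $r=1/k$ and the opposite one in the square $r=1/(k+1)$.
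It is therefore homeomorphic to $W_k$ compatibly with the boundary values, and $\varphi$ extends to a continuous map from this frontier into $N_k$.

The set $V=\bigcup_kV_k$ is closed in $R$, and $\varphi$ is now defined and continuous on its frontier $W$ in $R$.
Extend $\varphi$ to $R$ by Dugundji's theorem and put $u=\dist(\cdot,V)-\dist(\cdot,R\setminus V)$.
Then (i)--(iii) hold.

Next let $\kappa(s)=\max\{-1,\min\{s,1\}\}$ and define
\begin{displaymath}
\psi(\zeta,r,t)=\Bigl(\kappa\bigl(\zeta_1+t-\varphi_2(\zeta,r)\bigr),\ \kappa\bigl(\zeta_2-u(\zeta,r)\bigr)\Bigr),\qquad t\in[-1,1].
\end{displaymath}
We claim that
\begin{equation}\label{eq:psi}
\psi(\zeta,r,t)=\zeta\quad\Longrightarrow\quad(\zeta,r)\in W\ \mbox{ and }\ \varphi_2(\zeta,r)=t.
\end{equation}
Indeed, $u(\zeta,r)>0$ would force $\zeta_2=-1$, and $u(\zeta,r)<0$ would force $\zeta_2=1$.
Both contradict (i), so $(\zeta,r)\in W$.
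If $t>\varphi_2(\zeta,r)$, then $\zeta_1=1$, and (ii) gives $\varphi_2(\zeta,r)=1\ge t$, a contradiction.
The case $t<\varphi_2(\zeta,r)$ is symmetric.

Finally write $\delta=\min\{1,\dist((x,t),S)\}$.
Define $h(x,0,0,t)=(x,\delta,0)$ and, for $r>0$ and $\zeta=w/r$,
\begin{displaymath}
h(x,r,w,t)=\Bigl((1-r)x+r\varphi_1(\zeta,r),\ \delta,\ \min\{r,\delta\}\,\psi(\zeta,r,t)\Bigr).
\end{displaymath}
This map takes values in $D\times T$, and it is continuous at $r=0$ because $\varphi_1$ and $\psi$ are bounded.
At a fixed point with $r>0$ we would have $x=\varphi_1(\zeta,r)$, $\delta=r$ and $\psi(\zeta,r,t)=\zeta$.
By (\ref{eq:psi}) this gives $(\zeta,r)\in W$ and $(x,t)=\varphi(\zeta,r)$, whence $\delta<r$ by (iii), which is impossible.
A point with $r=0$ is fixed exactly when $\delta=0$.
\qed

We come to the main result.

\begin{theorem}\label{th:main}
For a nonempty separable metrizable space $\X$ the following are equivalent:
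\begin{description}
\item[{\rm (a)}] every admissible problem with $\fix K$ homeomorphic to $\X$ has a solution;
\item[{\rm (b)}] every admissible problem with $\fix K$ homeomorphic to $\X$ and $f(x,y)=\ell(y-x)$, where $\ell$ is a continuous linear functional, has an $\varepsilon$-solution for each $\varepsilon>0$;
\item[{\rm (c)}] no closed subset of $\X$ is a homological ray.
\end{description}
If $\X$ is locally path connected, they are also equivalent to
\begin{description}
\item[{\rm (d)}] no closed subset of $\X$ is homeomorphic to $[0,1)$.
\end{description}
If $\X$ is locally path connected and locally compact, they are also equivalent to
\begin{description}
\item[{\rm (e)}] every connected component of $\X$ is compact.
\end{description}
When {\rm (c)} fails, the problem violating {\rm (b)} can be chosen with $K$ lower semicontinuous and with values of dimension at most two.
Moreover, one can take the values compact if $\X$ is completely metrizable, and $\E=\R^{m+4}$ if $\X$ embeds in $\R^m$.
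\end{theorem}
{\it Proof }
Theorem \ref{th:existence}(b) shows that (c) implies (a), and (a) trivially implies (b).
Suppose that (c) fails, and let $\Gamma\subseteq\X$ be a closed homological ray with base $P$.

Fix an embedding $\iota$ of $\X$ in a compact convex set $D$ containing the origin.
We take a cube of $\R^m$ if $\X$ embeds in $\R^m$, and the Hilbert cube of $\ell_2$ in general.
Choose a continuous $\tau:\Gamma^+\to[-1,1]$ with $\tau=-1$ on $P$ and $\tau^{-1}(1)=\{\infty\}$.
Extend its restriction to $\Gamma$ to a continuous function $\tau:\X\to[-1,1)$, and put
\begin{displaymath}
j(x)=\Bigl(\frac{1-\tau(x)}2\,\iota(x),\tau(x)\Bigr),\qquad
\sigma(x)=\Bigl(\frac{1-|\tau(x)|}2\,\iota(x),\tau(x)\Bigr).
\end{displaymath}
Then $j$ is an embedding of $\X$ in $D\times[-1,1)$.
With $\sigma(\infty)=(0,1)$, the map $\sigma$ is continuous on $\Gamma^+$, and it sends $P$ to $(0,-1)$.
Hence $(0,-1)$ and $(0,1)$ are joined in $S=\sigma(\Gamma^+)$.
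Since $\sigma=j$ where $\tau\ge0$, every point of $S$ with last coordinate in $[0,1)$ belongs to $j(\X)$.

Let $h$ be given by Lemma \ref{le:realization} and let $J$ be the map of Example \ref{ex:basic}.
Put $C=(D\times T)\times[-1,2]$, with points $\xi=(z,t)$, and define
\begin{displaymath}
K_0(z,t)=\{h(z,\min\{t,1\})\}\times J(t),\qquad f\bigl((z,t),(z',t')\bigr)=t'-t.
\end{displaymath}
The map $K_0$ is lower semicontinuous and its values are points or compact segments.
The set $Y=\{(x,0,0,t):(x,t)\in j(\X)\}\subseteq C$ is homeomorphic to $\X$.
A fixed point of $K_0$ satisfies $0\le t<1$ and $z=h(z,t)$, and therefore $\fix K_0\subseteq Y$.

We now enlarge $K_0$ so that its fixed point set becomes $Y$.
Let $I(\xi)=[0,1]$ if $\xi\in Y$ and $I(\xi)=(0,1]$ otherwise, and set
\begin{equation}\label{eq:enlarge}
K(\xi)=\{\xi+\lambda(\eta-\xi):\lambda\in I(\xi),\ \eta\in K_0(\xi)\}.
\end{equation}
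The values of $K$ are convex subsets of $C$ of dimension at most two.
The map $K$ is lower semicontinuous because $I$ and $K_0$ are.
So the problem is admissible.
We have $\xi\in K(\xi)$ if and only if $0\in I(\xi)$ or $\xi\in K_0(\xi)$, that is, $\fix K=Y$.
Every $\xi=(z,t)\in Y$ has $t<1$, so the point $\eta=(h(z,t),2)$ belongs to $K(\xi)$ and $f(\xi,\eta)>1$.
Thus there is no $1$-solution and (b) fails.

If $\X$ is completely metrizable, then $Y=\bigcap_{i\ge1}U_i$ with $U_i$ open in $C$.
The function $\theta=\sum_i2^{-i}{\bf 1}_{C\setminus U_i}$ is upper semicontinuous and vanishes exactly on $Y$.
The lower semicontinuous map $I(\xi)=[\theta(\xi),1]$ then works equally well in (\ref{eq:enlarge}) and gives compact values.

It remains to consider (d) and (e).
For every $\X$, (e) implies (c) by Lemma \ref{le:rays}(b), and (c) implies (d).
If $\X$ is locally path connected, (d) implies (c) by parts (b) and (c) of Lemma \ref{le:rays}.
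If $\X$ is also locally compact, its components are closed and locally compact, so (d) implies (e) by Lemma \ref{le:rays}(c).
\qed

\begin{remark}
Assertion (a) is never vacuous.
Indeed, formula (\ref{eq:enlarge}) with $K_0$ constantly equal to a point of $Y$ shows that every nonempty subset $Y$ of $C$ is the feasible set of an admissible problem.

The theorem concerns what can be deduced from the topology of $\fix K$, and a particular map may do better.
On $C=[0,4]$ let $K(x)=[0,4]$ for $x\in(2,3)$ and $K(x)=[0,1]$ otherwise.
Then $\fix K=[0,1]\cup(2,3)$ violates (d), yet by Remark \ref{re:component} every admissible problem with this constraint map is solvable.
\end{remark}

We close with three examples which show that (c), (d) and (e) are different conditions in general.

\begin{example}
Let $\X\subseteq\R^2$ be the union of the segments from the origin to the points $(1,1/n)$, $n\ge1$.
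It is connected, locally path connected and not compact.
A subset homeomorphic to $[0,1)$ lies in the union of two of the segments, which is compact, so it cannot be closed in $\X$.
Hence $\X$ forces solvability although (e) fails.
\end{example}

\begin{example}
Let $S\subseteq[-1,1]\times[0,1]$ be the closure of the curve
\begin{displaymath}
x=(1-t)\sin\frac1{\sin(\pi/(1-t))},
\end{displaymath}
and let $\X=S\cap\{t<1\}$.
Each section $S_t$ is a nonempty compact interval.
Put $h(x,t)=x-\dist((x,t),S)$ if $x>\max S_t$, and $h(x,t)=x+\dist((x,t),S)$ otherwise.
This is a continuous map into $[-1,1]$ whose fixed point set is $S$.
By Lemma \ref{le:continuation} the space $\X$ is a homological ray, so it does not force solvability.
However, no path in $\X$ crosses a line $t=1-1/i$ with $i\ge2$.
Hence every path component has compact closure in $\X$, and (d) holds.
\end{example}

\begin{example}\label{ex:solenoid}
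Let $\Sol$ be the dyadic solenoid, the inverse limit of the circles $\R/2^n\Z$, $n\ge0$, with projections $\pi_n$.
The fibre $\pi_0^{-1}(1/2)$ is uncountable, so it contains a point $b$ outside the canonical image of $\R$ in $\Sol$.
We claim that $0$ and $b$ are not joined in $\Sol$.

Suppose that they are, with classes $c_N$.
Extend each $\pi_n$ continuously to a neighbourhood of $\Sol$.
For small $N$ let $\alpha_n\in\R$ be the total increment of $\pi_n$ along $c_N$, computed by lifting paths to $\R$.
By compatibility $\alpha_n$ does not depend on $N$, and $\alpha_n\equiv\pi_n(b)$ modulo $2^n$.
Near $\Sol$ the maps $\pi_n$ and $\pi_0$ differ, modulo $1$, by a continuous real function which vanishes on $\Sol$.
Thus $\alpha_n=\alpha_0$ for every $n$, and $b$ is the image of $\alpha_0$, a contradiction.

Now take copies $\Sol_1,\Sol_2,\dots$ of $\Sol$ and glue the point $b$ of $\Sol_i$ to the point $0$ of $\Sol_{i+1}$.
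The resulting space $\X$ is one-dimensional, so it embeds in $\R^3$.
Like $[0,1)$, it is connected, locally compact and not compact.
Suppose that $\Gamma\subseteq\X$ is a closed homological ray with base $P$, and choose $i$ such that $P\subseteq\Sol_1\cup\dots\cup\Sol_{i-1}$.
Map $\Sol_i$ identically to $\Sol$, the earlier copies to $0$, and the later copies and $\infty$ to $b$.
This induces a continuous map from $\Gamma^+/P$ to $\Sol$, which shows that $0$ and $b$ are joined, contrary to the claim.
Hence every admissible problem whose feasible set is homeomorphic to $\X$ has a solution.
\end{example}

\end{document}
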